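\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\op}{\mathrm{op}}

\title{Alternating Training of Neural Networks in Instrumental Variable Regression: Inconsistency and a Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

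\begin{abstract}
Deep feature instrumental variable (DFIV) regression trains the two networks of two-stage least squares by alternating gradient steps. The minimizer of its nested objective is minimax optimal, and it has been open whether training reaches it. We answer this negatively, even with infinite data. For isotropic Gaussian data in dimension $d$ and networks of any depth with $N$ first-layer neurons, DFIV never leaves the span of its initial first-layer weights. On average it therefore misses a fraction $1-N/d$ of the variance of \emph{every} structural function. With any positive weight decay and linear feature layers, a second obstruction appears at every width and depth, even if each stage is solved globally. On finite sample spaces with at least six treatment levels, it makes all fixed points inconsistent for almost every distribution, however the method is tuned. Both failures arise because the instrument network is never trained on the outcome. We give a variant with two more stage I targets. For two-layer networks it converges from any initialization, with squared projected error $\tilde O(\sqrt{d/n})$, which is optimal up to logarithms.
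\end{abstract}

\section{Introduction}
Instrumental variables make it possible to learn how a treatment $A$ affects an outcome $Y$ when both respond to a hidden confounder. One needs a variable $W$ that acts on $Y$ only by moving $A$, as living near a college may affect wages only through schooling. \emph{Nonparametric instrumental variable regression} (NPIV) seeks the structural function $h_\circ$ in the model \citep{newey}
\begin{align}\label{eq:npiv}
Y=h_\circ(A)+U,\qquad \E[U\mid W]=0 .
\end{align}
Writing $Th=\E[h(A)\mid W]$, the task is to solve $Th_\circ=\E[Y\mid W]$ with both sides unknown.

Two-stage least squares (2SLS) regresses features of $A$ on features of $W$, and then regresses $Y$ on the fitted values. \emph{Deep feature instrumental variable} (DFIV) regression \citep{xu} learns both sets of features with neural networks. Its statistical theory concerns a \emph{nested} problem, in which stage I is solved anew for every candidate treatment network. \citet{kim} proved that the solution of this problem is minimax optimal over Besov classes and can beat fixed features. The algorithm, however, \emph{alternates}: it trains each network while the other is frozen. \citet{chen} identified the optimization of DFIV as the missing half of the theory and asked whether the nested optimum can be reached. They analyzed a new penalty algorithm, so the question remained open for DFIV itself.

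We show that DFIV does not solve the nested problem, and that its error can stay bounded away from zero with infinite data. Poor local minima within a stage are not the cause. Stage II sees the residual $Y-h(A)$ only through the current instrument features, while stage I trains those features only to predict the current treatment features. A part of $h_\circ$ that neither network already sees produces no gradient.

Our contributions are the following.
\begin{enumerate}
\item \textbf{DFIV cannot discover new input directions} (Theorem~\ref{thm:span}). For isotropic Gaussian data in $\R^d$, population gradient steps keep the first-layer weights in their initial span forever. With $N$ first-layer neurons in total, the expected error is at least $(1-N/d)\Var\,h_\circ(A)$ for every $h_\circ$. This holds for the losses of \citet{xu}, at any depth, for any step sizes and any stopping rule.
\item \textbf{With weight decay, its fixed points are wrong} (Theorems~\ref{thm:bias} and~\ref{thm:generic}). For linear feature layers we give an explicit lower bound on the summed errors of the two stages. It does not depend on width, depth or regularization. On finite sample spaces we prove inconsistency for almost every distribution and every tuning rule, also for two classes of networks with nonlinear feature layers.
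\item \textbf{Training the instrument network on the outcome repairs the alternation} (Theorem~\ref{thm:repair}). For two-layer networks we prove a bound that covers sampling error, finite width and inexact optimization together. It gives the optimal rate up to logarithms.
\end{enumerate}
We do not claim that DFIV fails in every configuration. For instance, wide networks that stay near their initialization act as fixed features, and our theorems do not apply to them.

\paragraph{Structure of the paper:}
Section~\ref{sec:dfiv} recalls DFIV. Section~\ref{sec:traj} studies its trajectories and Section~\ref{sec:fixed} its fixed points. Section~\ref{sec:repair} analyzes the repaired algorithm. Section~\ref{sec:conclusion} concludes, and Section~\ref{sec:proofs} contains the proofs.

\subsection{Related work}
\textbf{Optimization theory for neural NPIV:}
\citet{chen} analyze a bilevel mean-field Langevin method. Their optimization and generalization bounds need conflicting parameter choices, and they note that the combined bound is not expected to vanish. \citet{petrulionyte} and \citet{elkhoury} obtain stationarity guarantees for functional implicit differentiation, the latter with finite-sample rates in the kernel regime. Adversarial estimators \citep{dikkala} have been analyzed in the kernel regime by \citet{liao} and in the mean-field regime by \citet{zhu}. Methods that fit a separate instrument network to the outcome or the residual fall outside our negative results. We know of no earlier inconsistency theorem for DFIV.

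\medskip\noindent
\textbf{Outcome-aware features:}
Spectral features are learned from $(A,W)$ alone, and fail when $h_\circ$ is poorly aligned with the leading singular functions of $T$. \citet{meunier} address this by adding an outcome column to the operator, and \citet{bruns} learns instrument features by predicting $Y$. Our repair borrows this idea. DFIV differs from spectral methods in that it does backpropagate a loss on $Y$, and our point is that this is not enough. A related spectral behavior occurs in self-predictive reinforcement learning \citep{tang}.

\medskip\noindent
\textbf{Structure of trained networks:}
We use several known principles. With Gaussian inputs, first-layer gradients lie in the span of the student and teacher weights \citep[e.g.,][]{mousavi}. Weight decay produces low-rank layers \citep[e.g.,][]{zangrando}, and it ties the Gram matrix of a layer to input gradients at critical points \citep{boix}. Lemma~\ref{lem:isotropic} is a relative of the dimension bound for subdifferential graphs of \citet{drus}. The analysis of the repair combines Maurey sampling \citep{barron} with averaging in the style of \citet{blackwell} and of the Frank--Wolfe method \citep[see][]{bach}.

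\subsection{Notations}
For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(P_A)$ or $L^2(P_W)$. For vectors and matrices, $|\cdot|$ is the Euclidean or Frobenius norm and $\|\cdot\|_\op$ is the operator norm. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

\section{Deep Feature Instrumental Variable Regression (DFIV)}\label{sec:dfiv}
Let $\psi_\theta$ be a treatment network with values in $\R^{d_\psi}$, and $\phi_\omega$ an instrument network with values in $\R^{d_\phi}$. Let $\E_1$ average over the stage I data $(A,W)$ and $\E_2$ over the stage II data $(W,Y)$. These are either population expectations or means over $m$ and $n$ i.i.d.\ samples. The two losses are
\begin{align}
\text{Stage I:}\quad F_1(\theta,\omega)&=\min_V\ \E_1|\psi_\theta(A)-V\phi_\omega(W)|^2+\zeta_1|V|^2+\kappa_1|\omega|^2,\label{eq:F1}\\
\text{Stage II:}\quad F_2(\theta,\omega)&=\min_u\ \E_2\big(Y-u^\top\hat V\phi_\omega(W)\big)^2+\zeta_2|u|^2+\kappa_2|\theta|^2.\label{eq:F2}
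\end{align}
Here $\hat V=\hat V(\theta,\omega)$ and $\hat u=\hat u(\theta,\omega)$ denote the minimizers, and $\zeta_1,\zeta_2>0$. The choice $\kappa_1=\kappa_2=0$ gives the losses of \citet{xu}. Positive values add weight decay, as \citet{chen} do. The two fitted functions are
\[
\hat h=\hat u^\top\psi_\theta\quad(\text{estimating }h_\circ),\qquad \hat g=\hat u^\top\hat V\phi_\omega\quad(\text{estimating }T\hat h).
\]
The nested problem is to minimize $F_2(\theta,\omega^\ast(\theta))$, where $\omega^\ast(\theta)$ minimizes $F_1(\theta,\cdot)$. The DFIV algorithm instead alternates blocks of the steps
\[
\omega\leftarrow\omega-\gamma\nabla_\omega F_1(\theta,\omega),\qquad \theta\leftarrow\theta-\gamma\nabla_\theta F_2(\theta,\omega).
\]
The second gradient passes through $\hat V$ but not through $\omega$.

\begin{ass}[Regularity]\label{ass:reg}
$\E Y^2<\infty$, and the networks are $C^1$ in their parameters. On each compact parameter set, the features and their parameter derivatives are dominated by a square-integrable function of the input.
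\end{ass}

This assumption is in force in Sections~\ref{sec:dfiv}--\ref{sec:fixed}. Put $\Sigma=\E_1[\phi_\omega\phi_\omega^\top]+\zeta_1\Id$, so that $\hat V=\E_1[\psi_\theta\phi_\omega^\top]\Sigma^{-1}$, and define
\[
q(w)=\phi_\omega(w)^\top\Sigma^{-1}\,\E_2\big[\phi_\omega(W)(Y-\hat g(W))\big].
\]
Differentiating \eqref{eq:F1} and \eqref{eq:F2} at their minimizers gives
\begin{align}
\tfrac12\nabla_\omega F_1&=\kappa_1\omega-\E_1\big[\partial_\omega\phi_\omega(W)^\top\hat V^\top(\psi_\theta(A)-\hat V\phi_\omega(W))\big],\label{eq:grad1}\\
\tfrac12\nabla_\theta F_2&=\kappa_2\theta-\E_1\big[q(W)\,\partial_\theta\psi_\theta(A)^\top\hat u\big],\qquad \zeta_2\hat u=\E_1[q(W)\psi_\theta(A)].\label{eq:grad2}
\end{align}
The gradient of the intended loss $\|T(h_\circ-\hat h)\|^2$ would have $T(h_\circ-\hat h)$ in place of $q$. The function $q$ is confined to the span of the current instrument features, and this drives all our negative results.

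\section{Trajectories of DFIV}\label{sec:traj}
\begin{defi}[Gaussian design]
The pair $(A,W)$ is jointly Gaussian, both marginals are $\mathcal N(0,\Id_d)$, and $C=\E[AW^\top]$ is symmetric with $0\prec C\prec\Id$. The error $U$ is arbitrary subject to \eqref{eq:npiv}.
\end{defi}
In this design $T$ is injective, so $h_\circ$ is identified.

\begin{defi}[Dense first layer]
The treatment network has a dense first layer if $\psi_\theta(a)=\tilde\psi_\vartheta(Xa)$, where $\theta=(X,\vartheta)$, $X\in\R^{N_x\times d}$ and $\tilde\psi$ is any $C^1$ map. For the instrument network we call the corresponding matrix $Z\in\R^{N_z\times d}$.
\end{defi}

\begin{theorem}[DFIV stays in its initial span]\label{thm:span}
Consider a Gaussian design in which every eigenvalue of $C$ has multiplicity at least $d_0$. In particular, $d_0=d$ if $C=\varrho\,\Id$. Let both networks have dense first layers, let $N=N_x+N_z$, and let $\kappa_1,\kappa_2\ge0$. Run any sequence of stage I and stage II steps on the population losses, with any step sizes, and let $\hat h_s$ be the estimate after $s$ steps.
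\begin{enumerate}
\item[(i)] Let $\calV$ be the smallest $C$-invariant subspace containing the initial rows of $X$ and $Z$. All rows of $X$ and $Z$ stay in $\calV$, whatever the outcome $Y$.
\item[(ii)] Suppose the initial rows are independent centered isotropic Gaussian vectors. Then for every $h_\circ\in L^2(P_A)$,
\begin{align*}
\E\inf_{s\ge0}\|\hat h_s-h_\circ\|^2&\ge\Big(1-\frac N{d_0}\Big)\Var\,h_\circ(A),\\
\E\inf_{s\ge0}\|T(\hat h_s-h_\circ)\|^2&\ge\Big(1-\frac N{d_0}\Big)\Var\,(Th_\circ)(W).
\end{align*}
\item[(iii)] Fix a finite schedule of steps and step sizes, and run it on the empirical losses. Then both bounds in (ii) hold for the lower limit as $m,n\to\infty$.
\end{enumerate}
\end{theorem}
The proof is in Section~\ref{sec:proof_span}.

\begin{rem}[No feature learning in the first layer]
The estimate is a function of a random projection of $A$ that is fixed before any outcome is seen. When $d_0\gg N$, DFIV is barely better than a constant, even for linear $h_\circ$. Yet in that case one linear neuron on each side represents $h_\circ$ and $Th_\circ$ exactly, and classical linear 2SLS is consistent. In ordinary regression the first-layer gradient contains a term $\E[Yf(XA)A^\top]$ that can point toward the target. Neither \eqref{eq:grad1} nor \eqref{eq:grad2} has such a term.
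\end{rem}

\begin{rem}[Scope]
Parts (i) and (ii) also hold with momentum, because they only use that all gradients have rows in $\calV$. They do not cover coordinatewise preconditioning, or mini-batch noise accumulated over an unbounded number of steps.
\end{rem}

\section{Fixed Points of DFIV}\label{sec:fixed}
Theorem~\ref{thm:span} needs narrow first layers and a symmetric design. We now remove both restrictions, and assume instead that $\kappa_1,\kappa_2>0$. The weight decay may be arbitrarily small.

\begin{defi}[Fixed points and completed rounds]
The pair $(\theta,\omega)$ is a \emph{fixed point} if $\nabla_\omega F_1(\theta,\omega)=0$ and $\nabla_\theta F_2(\theta,\omega)=0$. It \emph{completes a round} started at $(\theta',\omega')$ if
\[
\nabla_\theta F_2(\theta',\omega')=0,\qquad\nabla_\omega F_1(\theta',\omega)=0,\qquad\nabla_\theta F_2(\theta,\omega)=0.
\]
\end{defi}
The limit of a convergent run with constant step sizes is a fixed point, and every fixed point completes a round started at itself. If each stage is trained to stationarity or to global optimality, then every round after the first is completed in this sense, whether or not the rounds converge.

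\subsection{Collapse of the features}
\begin{ass}[Feature layer]\label{ass:layer}
Each of the two networks has one of the following forms, written here for $\psi_\theta$.
\begin{enumerate}
\item[(a)] Linear feature layer: $\psi_\theta=H\,\Gamma_\vartheta$ with $\theta=(H,\vartheta)$, where $H$ is a matrix and $\Gamma_\vartheta$ is any network.
\item[(b)] One hidden $\tanh$ layer on a one-hot input: $\psi_\theta(a)_j=\tanh(\theta_{ja})$ for $a\in\{1,\dots,k\}$.
\end{enumerate}
\end{ass}

\begin{prop}[Only one instrument survives]\label{prop:collapse}
Suppose Assumption~\ref{ass:layer} holds and $(\theta,\omega)$ completes a round with $\hat u\neq0$. Then all coordinates of $\phi_\omega$ are multiples of $\hat g$, we have $\hat g\ne0$, and $q=\lambda\hat g$ for some $\lambda\ne0$.
\end{prop}
The proof is in Section~\ref{sec:proof_collapse}. However wide the networks are, stage II tests a single moment condition, and the previous estimate decides which one.

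\subsection{A bias that no width or depth removes}
For a $C^1$ function $h$ on $\R^d$ and a function $g$ of the instrument, let
\[
M(h,g)=\E_1\big[g(W)\,\nabla h(A)\,A^\top\big]\in\R^{d\times d}.
\]

\begin{theorem}[Lower bound at every width and depth]\label{thm:bias}
Let both networks have linear feature layers, and let the treatment network have a dense first layer. Suppose $(\theta,\omega)$ completes a round.
\begin{enumerate}
\item[(i)] For any data distribution, population or empirical, the matrix $M(\hat h,\hat g)$ is symmetric.
\item[(ii)] Take the population losses in a Gaussian design with $\|C\|_\op\le\frac12$. Let $h_\circ\in C^1$ satisfy $\|h_\circ\|\le1$ and $\E[|A|^2|\nabla h_\circ(A)|^2]<\infty$, and put $M_\circ=M(h_\circ,Th_\circ)$. Then
\begin{align}\label{eq:bias}
\|\hat h-h_\circ\|+\|\hat g-T\hat h\|\ \ge\ \|M_\circ-M_\circ^\top\|_\op .
\end{align}
\item[(iii)] Take the population losses in a Gaussian design, with $\psi_\theta(a)=Xa$ and $\phi_\omega(w)=Zw$ of any widths. If the round starts at the estimate $a\mapsto\beta^\top a$, it ends at a multiple of $a\mapsto(C^2\beta)^\top a$.
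\end{enumerate}
\end{theorem}
The proof is in Section~\ref{sec:proof_bias}.

\begin{rem}[An accurate stage I forces a wrong stage II]
The second term in \eqref{eq:bias} is the error of stage I, and the right side depends only on the data distribution. For $h_\circ(a)=\beta^\top a$ with $|\beta|=1$ we have $M_\circ=\beta(C^2\beta)^\top$. The bound then equals $|(\Id-\beta\beta^\top)C^2\beta|$, which is positive unless $\beta$ is an eigenvector of $C$. For $C=\mathrm{diag}(\frac12,\frac14)$ and $\beta=(1,1)/\sqrt2$ it is $3/32$. Part (iii) shows the mechanism: DFIV runs the power method for canonical correlation analysis, and the outcome sets only the scale. In this example it moves away from the true direction even when started there.
\end{rem}

\subsection{Inconsistency for almost every distribution}
The next result covers finite samples and data-dependent tuning, and it bounds the structural error alone. Let $A$ take $k$ values and $W$ take $l$ values. Then $P_{AW}$ is a point of the simplex $\Delta\subset\R^{k\times l}$, and $h_\circ\in\R^k$.

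We call a network \emph{definable} if its outputs, as functions of its parameters, are definable in the real exponential field. This includes all finite networks built from affine maps, products, $\tanh$, sigmoid and softplus.

\begin{theorem}[Generic inconsistency]\label{thm:generic}
Fix two definable networks, and suppose that one of the following holds.
\begin{enumerate}
\item[(a)] Assumption~\ref{ass:layer} holds and $k\ge6$.
\item[(b)] The networks are otherwise arbitrary, and $k\ge d_\phi+5$. The terms $|\theta|^2$ and $|\omega|^2$ are replaced by $\sum_ic_i\theta_i^2$ and $\sum_ic_i'\omega_i^2$, where the positive vector $(c,c')$ is fixed outside a Lebesgue null set that depends only on the networks.
\end{enumerate}
Then for Lebesgue almost every $(P_{AW},h_\circ)\in\Delta\times\R^k$ there is $\varepsilon>0$ with the following property. Almost surely, for all large $m$, every fixed point satisfies $|\hat h-h_\circ|\ge\varepsilon$, simultaneously for all stage II data and all $\zeta_1,\zeta_2,\kappa_1,\kappa_2>0$.
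\end{theorem}
The proof is in Section~\ref{sec:proof_generic}. In case (a) it shows that, for almost every $P_{AW}$, the possible outputs of DFIV over all outcomes form a set of dimension at most five in $\R^k$. By contrast, when $l\ge k$, ordinary 2SLS with one-hot features is consistent for almost every $P_{AW}$. Unlike the bound \eqref{eq:bias}, the constant $\varepsilon$ may depend on the networks.

\section{Convergence and Generalization of Outcome-Augmented DFIV}\label{sec:repair}
We now modify the alternation so that it converges. We use one i.i.d.\ sample $(a_i,w_i,y_i)_{i\le n}$ in both stages, and two-layer networks
\[
\psi_\theta=N^{-1/2}(\Psi_{x_j})_{j\le N},\qquad\phi_\omega=N^{-1/2}(\Phi_{z_j})_{j\le N},
\]
whose neurons have parameters $x_j,z_j\in\R^d$. The Barron norm $\|h\|_\calB$ is the infimum of the total variation of signed measures $\nu$ with $h=\int\Psi_x\,\mathrm d\nu(x)$. For functions of the instrument it is defined in the same way with $\Phi_z$.

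\begin{ass}[Bounded and smooth neurons]\label{ass:neuron}
$|Y|\le1$, $|\Psi_x|\le1$ and $|\Phi_z|\le1$. As functions of their parameters, the neurons are $C^2$ and $2\pi$-periodic in each coordinate, with gradient and Hessian norms at most $R\ge1$.
\end{ass}
Periodicity is a form of smooth clipping: a weight restricted to an interval can be written as a multiple of $\sin x$.

\begin{ass}[Both stages are well specified]\label{ass:barron}
For some $B\ge1$, $h_\circ=\int\Psi_x\,\mathrm d\nu_\circ(x)$ with $\nu_\circ$ of total variation at most $B$. Moreover, $Th$ has a version with $\|Th\|_\calB\le B\|h\|_\calB$ whenever $\|h\|_\calB<\infty$.
\end{ass}
This is the Barron-norm analogue of the two well-specification assumptions of \citet{chen}.

Identify functions with their vectors of sample values, and write $\langle\tau,\tau'\rangle_n=\frac1n\sum_i\tau_i\tau_i'$. For a target $\tau\in\R^n$ let
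\[
\calR_\omega(\tau)=\min_v\ \|\tau-v^\top\phi_\omega\|_n^2+\zeta|v|^2,
\]
and let $\hat T_\omega\tau$ be the vector of fitted values. With $\zeta_1=\zeta$ and $\kappa_1=0$, the stage I loss of DFIV is $F_1=\sum_j\calR_\omega(\psi_{\theta,j})$.

\paragraph{Algorithm (outcome-augmented DFIV).}
Fix $\alpha\in[0,1]$, take any $\theta_0$, and set $\bar h_0=0$. For $s=1,\dots,S$:
\begin{enumerate}
\item \emph{Stage I.} Choose $\omega_s$ to minimize $\alpha F_1(\theta_{s-1},\omega)+\calR_\omega(y)+\calR_\omega(\bar h_{s-1})$.
\item \emph{Stage II.} Choose $\theta_s$ to minimize
\[
\min_u\ \big\langle y-u^\top\psi_\theta,\ \hat T_{\omega_s}(y-u^\top\psi_\theta)\big\rangle_n+\zeta|u|^2 .
\]
Let $u_s$ be the minimizing $u$, and put $h_s=u_s^\top\psi_{\theta_s}$.
\item \emph{Averaging.} Set $\bar h_s=\frac{s-1}{s+1}\bar h_{s-1}+\frac2{s+1}h_s$.
\end{enumerate}
The output is $\bar h_S$.

Stage II is the Tikhonov form of 2SLS \citep{carrasco}. It would agree with \eqref{eq:F2}, up to a constant, if $\hat T_\omega$ were a projection. This change alone would not help. Its gradient still has the form \eqref{eq:grad2} with $q$ in the span of the instrument features, so Theorems~\ref{thm:span} and~\ref{thm:generic} would still apply. The essential change is in stage I.

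The sample enters the analysis only through
\[
\epsilon_n=\sup_{z,\chi}\big|\langle\Phi_z,\chi\rangle_n-\E[\Phi_z(W)\chi]\big|,
\]
where $\chi$ ranges over $Y$, all $\Psi_x(A)$ and all $\Phi_{z'}(W)$.

\begin{theorem}[Convergence and generalization bound]\label{thm:repair}
Suppose Assumptions~\ref{ass:neuron} and~\ref{ass:barron} hold. Let $0<\zeta\le\frac14$ and $N\ge\zeta^{-2}$, and suppose each stage is solved to within $\zeta^2$ of its minimum. On the event $\epsilon_n\le\zeta$, for every $S\ge1$,
\[
\|T(\bar h_S-h_\circ)\|^2\ \lesssim\ B^4\zeta+B^2\sqrt{\alpha\zeta}+\frac{B^2}S .
\]
This event has probability at least $1-\delta$ if $\zeta\ge C_0\sqrt{d\log(2dRn/\delta)/n}$, for an absolute constant $C_0$. If $T$ is injective, then $\|\bar h_S-h_\circ\|\to0$ on this event whenever the bound tends to zero.
\end{theorem}
The proof is in Section~\ref{sec:proof_repair}. The choice $\alpha=1$ appends two columns to the stage I targets of DFIV, and is already consistent. With $\alpha\le\zeta$ and $S\ge1/\zeta$, the error is $\tilde O(B^4\sqrt{d/n})$.

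The next two propositions adapt standard arguments, from \citet{raginsky} and from \citet{tsybakov} and \citet{barron} respectively. They show that noisy gradient descent can carry out each stage, and that the rate cannot be improved in general.

\begin{prop}[Noisy gradient descent solves each stage]\label{prop:langevin}
In the setting of Theorem~\ref{thm:repair}, train each stage objective $F$ from a standard Gaussian initialization by
\[
\eta\leftarrow\eta-\gamma(\nabla F(\eta)+\sigma\eta)+\sqrt{2\gamma\sigma}\,\xi,\qquad\xi\sim\mathcal N(0,\Id).
\]
For suitable $\sigma,\gamma>0$ and $\exp(\mathrm{poly}(N,d,R,B,S,\delta^{-1}))$ steps, all $2S$ stages reach accuracy $\zeta^2$ with probability at least $1-\delta$, given any sample with $\epsilon_n\le\zeta$.
\end{prop}
The running time is exponential, as is that of \citet{chen}, and we make no claim of efficiency. For DFIV itself, the results of Section~\ref{sec:fixed} hold even with unlimited computation in each stage.

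\begin{prop}[Optimality, and the gap to fixed features]\label{prop:lower}
For all large $d$ there are neurons with $R=d$, and a family of models satisfying Assumptions~\ref{ass:neuron} and~\ref{ass:barron} with $B=1$, such that:
\begin{enumerate}
\item[(i)] for $d\le n\le2^{d/2}$, every estimator has worst-case risk $\E\|T(\hat h-h_\circ)\|^2\gtrsim\sqrt{d/n}$;
\item[(ii)] every estimator that is linear in $y$, such as 2SLS with fixed features and fixed tuning, has worst-case risk at least $1-n2^{-d}$.
\end{enumerate}
\end{prop}

\section{Conclusion}\label{sec:conclusion}
The statistical guarantees for the nested DFIV estimator do not transfer to the DFIV algorithm. Without weight decay, the algorithm can be trapped in the span of its initialization. With weight decay, its features can collapse to a single instrument, and its fixed points are then generically wrong. A variant that trains the instrument network on the outcome and on the averaged estimate is consistent, at the optimal rate.

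Three questions remain open. (i) Our results do not cover wide nonlinear feature layers on continuous inputs. (ii) Mini-batch noise breaks the invariance in Theorem~\ref{thm:span}, and we do not know whether it lets DFIV escape in useful time. (iii) We do not know for which structural functions the augmented algorithm succeeds with polynomially many gradient steps.

\section{Proofs}\label{sec:proofs}
We use the following standard facts about Gaussian designs. The space $L^2(P_A)$ is the orthogonal sum of its Hermite chaoses, and the $j$-th chaos is isometric to the symmetric $j$-tensors. The same holds for $L^2(P_W)$. On the $j$-th chaos, $T$ acts as $C^{\otimes j}$, and conditioning on an orthogonal projection $\Pi A$ acts as $\Pi^{\otimes j}$. Composition with an orthogonal matrix $O$ acts as $(O^\top)^{\otimes j}$.

\subsection{Proofs in Section~\ref{sec:traj}}\label{sec:proof_span}
\begin{proof}[Proof of Theorem~\ref{thm:span}]
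(i) Let $\Pi$ be the orthogonal projection onto $\calV$, and put $O=2\Pi-\Id$. Since $C$ is symmetric and preserves $\calV$, it commutes with $O$. Hence $(OA,OW)$ has the same law as $(A,W)$.

Suppose the current rows lie in $\calV$, so that $XO=X$ and $ZO=Z$. The variable $q(W)$ is a function of $ZW$. By \eqref{eq:grad1} and \eqref{eq:grad2}, there are vector-valued functions $f_1,f_2$ with
\[
\tfrac12\nabla_ZF_1=\kappa_1Z-\E[f_1(XA,ZW)W^\top],\qquad \tfrac12\nabla_XF_2=\kappa_2X-\E[f_2(XA,ZW)A^\top].
\]
Let $G$ be either expectation. Replacing $(A,W)$ by $(OA,OW)$ gives $G=GO$, that is, $G=G\Pi$. So both gradients have their rows in $\calV$, and (i) follows by induction.

(ii) By (i), each $\hat h_s$ is a function of $\Pi A$. The pair $(\Pi A,\Pi W)$ is independent of $(\Id-\Pi)W$, so $T\hat h_s$ is a function of $\Pi W$. Therefore
\[
\inf_s\|\hat h_s-h_\circ\|^2\ge\Var\,h_\circ(A)-\Var\,\E[h_\circ(A)\mid\Pi A],
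\]
and the same inequality holds for the projected error, with $Th_\circ$ and $W$ on the right.

The space $\calV$ is the direct sum, over the eigenspaces of $C$, of the projections of the initial row span. Each summand has dimension at most $N$, and its law is invariant under the orthogonal group of its eigenspace. Thus $\E\Pi\preceq(N/d_0)\Id$. For $j\ge1$ we have $\Pi^{\otimes j}\preceq\Pi\otimes\Id^{\otimes(j-1)}$, so $\E\Pi^{\otimes j}\preceq(N/d_0)\Id$. Summing over the chaoses gives
\[
\E\,\Var\,\E[h_\circ(A)\mid\Pi A]\le\frac N{d_0}\Var\,h_\circ(A),
\]
and likewise for $Th_\circ$.

(iii) The gradients and $\hat u$ are continuous functions of the parameters and of finitely many moments. Each moment is the mean of a product of two factors among $Y$, the features and their derivatives. By Assumption~\ref{ass:reg} and the uniform law of large numbers, these moments converge almost surely, uniformly on compact parameter sets. By induction, each of the finitely many empirical iterates converges almost surely to the population iterate with the same initialization. Hence $\hat h_s$ converges in $L^2(P_A)$, and Fatou's lemma gives the claim.
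\end{proof}

\subsection{Proofs in Section~\ref{sec:fixed}}
\subsubsection{Proof of Proposition~\ref{prop:collapse}}\label{sec:proof_collapse}
\begin{lem}\label{lem:rankone}
Let $\psi_\theta$ have one of the forms in Assumption~\ref{ass:layer}. Suppose that, for some $\kappa,\zeta>0$, some vector $u$ and some square-integrable scalar variable $\xi$,
\begin{align}\label{eq:balance}
\kappa\theta=\E_1[\xi\,\partial_\theta\psi_\theta^\top u],\qquad\zeta u=\E_1[\xi\,\psi_\theta].
\end{align}
Then $\psi_\theta=uf$ for a scalar function $f$.
\end{lem}
\begin{proof}
In case (a), the $H$-block of the first equation reads $\kappa H=u\,\E_1[\xi\Gamma_\vartheta]^\top$, which gives the claim.

In case (b), put $p_a=\E_1[\xi\mathbf 1\{A=a\}]$. The first equation reads $\kappa\theta_{ja}=u_jp_a(1-\psi_\theta(a)_j^2)$. Hence $\psi_\theta(a)_j=\chi(u_jp_a/\kappa)$, where $\chi$ is the inverse of the increasing bijection
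\[
(-1,1)\to\R,\qquad t\mapsto\frac{\operatorname{artanh}t}{1-t^2}.
\]
The function $\chi$ is odd. The ratio $\chi(s)/s$ is strictly decreasing on $s>0$, because $\operatorname{artanh}(t)/(t(1-t^2))$ is strictly increasing on $(0,1)$.

If $u_j\ne0$, the second equation gives $\zeta=\sum_ap_a\chi(u_jp_a/\kappa)/u_j$. Then $p\neq0$, and the right side is a strictly decreasing function of $|u_j|$. So all nonzero $u_j$ have the same modulus $\bar u$, and we may take $f(a)=\chi(\bar up_a/\kappa)/\bar u$. If $u=0$, then $\psi_\theta=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:collapse}]
By \eqref{eq:grad2}, $\E_1[q\hat h]=\zeta_2|\hat u|^2>0$. Hence $q\ne0$ and $\E_1[\phi_\omega\hat h]\ne0$. Since $\hat g=\phi_\omega^\top\Sigma^{-1}\E_1[\phi_\omega\hat h]$, it follows that $\E_1[\hat g\hat h]>0$, so $\hat g\ne0$.

Let $u'$ and $h'$ be the stage II coefficient and estimate at $(\theta',\omega')$. By \eqref{eq:grad2} and Lemma~\ref{lem:rankone}, $\psi_{\theta'}=u'f$ for a scalar function $f$. Suppose $u'=0$. Then $\hat V(\theta',\omega)=0$, and \eqref{eq:grad1} forces $\omega=0$. This gives $\phi_\omega=0$, a contradiction. Thus $u'\neq0$ and $\psi_{\theta'}=u'h'/|u'|^2$.

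Put $v=\Sigma^{-1}\E_1[\phi_\omega h']$ and $g'=v^\top\phi_\omega$. Then $\hat V(\theta',\omega)=u'v^\top/|u'|^2$. Stationarity in \eqref{eq:grad1} and the definition of $v$ give
\begin{align}\label{eq:balance1}
\kappa_1|u'|^2\omega=\E_1\big[(h'(A)-g'(W))\,\partial_\omega\phi_\omega^\top v\big],\qquad\zeta_1v=\E_1\big[(h'(A)-g'(W))\phi_\omega\big].
\end{align}
This is \eqref{eq:balance} for the instrument network. By Lemma~\ref{lem:rankone}, the coordinates of $\phi_\omega$ span at most one dimension. Both $q$ and $\hat g$ are nonzero elements of that span.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:bias}}\label{sec:proof_bias}
\begin{proof}
(i) If $\hat u=0$, then $M(\hat h,\hat g)=0$. Otherwise write $\hat h(a)=f(Xa)$, so that $\nabla\hat h(a)=X^\top\nabla f(Xa)$. By Proposition~\ref{prop:collapse}, the $X$-block of \eqref{eq:grad2} reads
\[
\kappa_2X=\lambda\,\E_1[\hat g(W)\nabla f(XA)A^\top].
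\]
Multiplying on the left by $X^\top$ gives $M(\hat h,\hat g)=(\kappa_2/\lambda)X^\top X$, which is symmetric.

(ii) Let $e,e'$ be orthonormal vectors and put $J=ee'^\top-e'e^\top$. Define $D_Jh(a)=\nabla h(a)^\top Ja$ and
\[
Q(h,g)=\langle g,TD_Jh\rangle=e^\top\big(M(h,g)-M(h,g)^\top\big)e'.
\]
The functions $D_Jh_\circ$ and $D_J\hat h$ are square integrable. For $\hat h$ this follows from Assumption~\ref{ass:reg}, since $D_J\hat h$ is the derivative of $f(Xa)$ with respect to $X$ in the direction $XJ$.

If $h\in C^1$ and $h,D_Jh\in L^2(P_A)$, then $h\circ e^{tJ}-h=\int_0^t(D_Jh)\circ e^{sJ}\,\mathrm ds$. So $D_Jh$ is the $L^2$ derivative of $h\circ e^{tJ}$ at $t=0$. Consequently $D_J$ acts chaos by chaos, with norm at most $j\|J\|_\op=j$ on the $j$-th chaos. On that chaos $T$ has norm at most $2^{-j}$. Since $j2^{-j}\le\frac12$, we get
\[
|Q(h,g)|\le\tfrac12\|h\|\,\|g\| .
\]

Let $r=Th_\circ$. The normal equation for $\hat u$ gives $\langle r-\hat g,\hat g\rangle=\zeta_2|\hat u|^2\ge0$, so $\|\hat g\|\le\|r\|\le1$. By (i), $Q(\hat h,\hat g)=0$. Therefore
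\begin{align*}
Q(h_\circ,r)&=Q(h_\circ,r-\hat g)+Q(h_\circ-\hat h,\hat g)\\
&\le\tfrac12\|r-\hat g\|+\tfrac12\|h_\circ-\hat h\|\ \le\ \tfrac12\|T\hat h-\hat g\|+\|h_\circ-\hat h\|.
\end{align*}
The matrix $M_\circ-M_\circ^\top$ is skew-symmetric, so it maps $e'$ to a vector orthogonal to $e'$. Hence the supremum of the left side over orthonormal pairs is its operator norm.

(iii) If $\hat u=0$ the claim is trivial. Otherwise use the notation of \eqref{eq:balance1}, with $h'(a)=\beta^\top a$ and $g'(w)=z^\top w$, where $z=Z^\top v$. The first equation there reads $\kappa_1|u'|^2Z=v(C\beta-z)^\top$. Hence $\kappa_1|u'|^2z=|v|^2(C\beta-z)$, so $z$ is a multiple of $C\beta$, and so is every row of $Z$. Thus $q(w)$ is a multiple of $(C\beta)^\top w$. By \eqref{eq:grad2}, $\kappa_2X=\hat u\,\E[q(W)A]^\top$, and $\E[q(W)A]$ is a multiple of $C^2\beta$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:generic}}\label{sec:proof_generic}
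The real exponential field is o-minimal \citep{wilkie}. We use the following properties of definable sets and maps \citep{dries,driesmiller}.
\begin{itemize}
\item A definable surjection has a definable section.
\item The domain of a definable map is a finite union of definable $C^2$ manifolds, on each of which the map is $C^2$.
\item Taking images or closures does not increase dimension, and a set of less than full dimension is Lebesgue null.
\item If all fibers of a map have dimension at most $j$, the dimension of its domain exceeds that of its image by at most $j$. If a set of dimension at most $D+j$ is mapped to $\R^D$, almost every fiber has dimension at most $j$.
\end{itemize}

\begin{lem}\label{lem:isotropic}
Let $f:\R^D\to\R^k$ be definable and $C^1$. Then
\[
\Lambda_f=\{(f(\eta),p)\in\R^k\times\R^k:\ \eta=\partial f(\eta)^\top p\}
\]
has dimension at most $k$, whatever the value of $D$.
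\end{lem}
\begin{proof}
Choose a definable witness $\eta=\eta(h,p)$ on $\Lambda_f$, and split $\Lambda_f$ into $C^2$ manifolds on which it is $C^2$. On each of them,
\[
p^\top\mathrm dh=p^\top\partial f(\eta)\,\mathrm d\eta=\eta^\top\mathrm d\eta=\mathrm d\big(\tfrac12|\eta|^2\big).
\]
Taking exterior derivatives, the form $\sum_a\mathrm dp_a\wedge\mathrm dh_a$ vanishes on every tangent space. This form is nondegenerate on $\R^{2k}$, so the tangent spaces have dimension at most $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Let $\calS\subset\Delta\times\R^k$ be the set of pairs $(P,\hat h)$ such that $\hat h$ is the estimate at a fixed point for the stage I distribution $P$, some stage II data and some positive $\zeta_1,\zeta_2,\kappa_1,\kappa_2$.

It suffices to place $\calS$ inside a definable set of dimension less than $\dim(\Delta\times\R^k)=kl-1+k$. The closure of $\calS$ is then null, so almost every $(P_{AW},h_\circ)$ has some distance $2\varepsilon>0$ from $\calS$. Almost surely the empirical stage I distribution is eventually within $\varepsilon$ of $P_{AW}$, and the theorem follows.

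\emph{Case (a).} Pairs with constant $\hat h$ lie in a set of dimension $kl$, so consider a fixed point with $\hat h$ nonconstant. By Proposition~\ref{prop:collapse}, $\hat g\neq0$ and $(\theta,\hat u)$ satisfies \eqref{eq:balance} with $\xi=\lambda\hat g(W)$. By \eqref{eq:balance1}, $(\omega,v)$ satisfies it with $\xi=\hat h(A)-\hat g(W)$.

In \eqref{eq:balance}, replacing $u$ by $\sqrt{\zeta/\kappa}\,u$ and $\xi$ by $\xi/\sqrt{\zeta\kappa}$ makes both constants equal to one. Let $\Lambda_A$ and $\Lambda_W$ be the sets of Lemma~\ref{lem:isotropic} for the maps $(\theta,u)\mapsto u^\top\psi_\theta\in\R^k$ and $(\omega,v)\mapsto v^\top\phi_\omega\in\R^l$. We obtain $(h,p)\in\Lambda_A$, $(g,p')\in\Lambda_W$ and scalars $\lambda_1,\dots,\lambda_4$, with $h$ nonconstant, $g\ne0$ and $\lambda_1\lambda_2\ne0$, such that
\begin{align}\label{eq:linear}
p_a=\lambda_1\sum_wP_{aw}g_w,\qquad p'_w=\lambda_2\sum_aP_{aw}(h_a-\lambda_3g_w),\qquad\hat h=\lambda_4h .
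\end{align}
By Lemma~\ref{lem:isotropic}, the tuples $(h,p,g,p',\lambda_1,\dots,\lambda_4)$ range over a definable set of dimension at most $k+l+4$.

For a fixed tuple, \eqref{eq:linear} imposes $k+l$ linear equations on $P\in\R^{k\times l}$. We claim that their rank is at least $k+l-1$. A linear relation among them corresponds to a pair $(\mu,\mu')$ with
\[
\mu_ag_w+\mu'_w(h_a-\lambda_3g_w)=0\quad\text{for all }a,w.
\]
Subtracting these equations for two indices with $h_a\ne h_{a'}$ shows that $\mu'=tg$ for some $t\in\R$. Fixing $w$ with $g_w\ne0$ then gives $\mu_a=-t(h_a-\lambda_3g_w)$. So the relations form a space of dimension at most one, which proves the claim.

The pairs $(P,\hat h)\in\R^{k\times l}\times\R^k$ that satisfy \eqref{eq:linear} for some tuple therefore form a definable set of dimension at most
\[
(k+l+4)+kl-(k+l-1)=kl+5 .
\]
This set is invariant under positive scaling of $P$. Its part with $P\in\Delta$ thus has dimension at most $kl+4$, which is less than $kl-1+k$ when $k\ge6$.

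\emph{Case (b).} Write $\eta=(\theta,\omega)\in\R^D$, and let $\bar c\in\R^D$ collect the weight decay coefficients. The stage II data enter the fixed point equations only through $q=b^\top\phi_\omega$, with $b\in\R^{d_\phi}$. By \eqref{eq:grad1} and \eqref{eq:grad2}, $\hat h$ is a definable function of $(\eta,P,b,\zeta_2)$, and the fixed point equations take the form
\[
\bar c_i\eta_i=G_i(\eta,P,b,\zeta_1,\zeta_2,\kappa_1,\kappa_2),\qquad i=1,\dots,D,
\]
with definable $G_i$ that do not involve $\bar c$.

Fix the support $I$ of $\eta$. A solution is determined by $(\eta_i)_{i\in I}$, $(\bar c_i)_{i\notin I}$, $P$, $b$ and the four hyperparameters. There are finitely many supports, so the solution set has dimension at most $D+(kl-1)+d_\phi+4$. For almost every $\bar c$, the fiber has dimension at most $kl-1+d_\phi+4<kl-1+k$. The set $\calS$ lies in a definable image of this fiber.
\end{proof}

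\subsection{Proofs in Section~\ref{sec:repair}}\label{sec:proof_repair}
\subsubsection{Proof of Theorem~\ref{thm:repair}}
\begin{proof}
Assume $\epsilon_n\le\zeta$ and put $b=4B^2$. Fix a round $s$ and write $\hat T=\hat T_{\omega_s}$. On $(\R^n,\langle\cdot,\cdot\rangle_n)$ we have $\hat T=L(L+\zeta)^{-1}$, where $L=\frac1N\sum_j\Phi_{z_j}\otimes\Phi_{z_j}$. So the seminorm defined by $\|\tau\|_{\hat T}^2=\langle\tau,\hat T\tau\rangle_n$ satisfies
\begin{align}\label{eq:semi}
\|\tau\|_{\hat T}\le\|\tau\|_n,\qquad\|\tau\|_{\hat T}\le\zeta^{-1/2}\sup_z|\langle\Phi_z,\tau\rangle_n|.
\end{align}

Call $\tau=tY+h(A)$ \emph{admissible} if $|t|\le1$ and $\|h\|_\calB\le3B$. By Assumption~\ref{ass:barron}, $r_\tau=\E[\tau\mid W]$ has a version with $\|r_\tau\|_\calB\le b$. Put $\xi_\tau=\tau-r_\tau(W)$. Since $\E[\Phi_z(W)\xi_\tau]=0$, we have $|\langle\Phi_z,\xi_\tau\rangle_n|\le(1+3B+b)\epsilon_n\le2b\zeta$. Hence, for functions $g,g'$ of the instrument,
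\begin{align}\label{eq:dev}
|\langle g,\xi_\tau\rangle_n|\le2b\zeta\|g\|_\calB,\qquad\|\xi_\tau\|_{\hat T}\le2b\sqrt\zeta,\qquad|\langle g,g'\rangle_n-\langle g,g'\rangle|\le\zeta\|g\|_\calB\|g'\|_\calB .
\end{align}
By Cauchy--Schwarz we also have $\|u^\top\psi_\theta\|_\calB\le|u|$ and $\|v^\top\phi_\omega\|_\calB\le|v|$.

\medskip\noindent\emph{Step 1: stage II has a small loss for any instrument features.}
Since $\E[U\mid W]=0$, we have $|\langle\Phi_z,y-h_\circ\rangle_n|\le2B\zeta$. By \eqref{eq:semi}, $\|y-h_\circ\|_{\hat T}^2\le4B^2\zeta$.

Let $B'\le B$ be the total variation of $\nu_\circ$. Draw $N$ neurons independently from $|\nu_\circ|/B'$, and give them coefficients $\pm B'/\sqrt N$ with the sign of $\nu_\circ$. (If $B'=0$, take zero coefficients.) The resulting network has mean $h_\circ$, pointwise variance at most $B^2/N$, and $|u|\le B$. Its expected stage II loss is at most $5B^2\zeta+B^2/N$. Therefore
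\begin{align}\label{eq:step1}
\|y-h_s\|_{\hat T}^2+\zeta|u_s|^2\le5B^2\zeta+B^2/N+\zeta^2\le7B^2\zeta .
\end{align}
This holds in every round. So all $h_s$ and $\bar h_s$ have Barron norm at most $3B$, and the targets below are admissible.

\medskip\noindent\emph{Step 2: the two added residuals are nearly orthogonal to every neuron.}
Let $\tau_1=y$ and $\tau_2=\bar h_{s-1}$, with ridge coefficients $v_i$ and fits $g_i=\hat T\tau_i$. Put
\[
c=\max_{i=1,2}\ \sup_z|\langle\Phi_z,\tau_i-g_i\rangle_n|,\qquad G=\max_{i=1,2}|v_i| .
\]
Fix $z$ and $i$, and let $K=\lceil\zeta N\rceil$, so that $\zeta N\le K\le2\zeta N$. Build a random competitor to $\omega_s$ from $K$ copies of $z$ and $N-K$ independent uniform draws from the neurons of $\omega_s$.

Consider any stage I target, with ridge coefficients $v$. Give each drawn neuron its old coefficient multiplied by $N/(N-K)$. The new fit is unbiased for the old one, with pointwise variance at most $|v|^2/(N-K)\le2\zeta^2|v|^2$. The new coefficients have expected squared norm $\frac N{N-K}|v|^2\le(1+4\zeta)|v|^2$. So the expected ridge loss of this target rises by at most $6\zeta^2|v|^2$.

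For the target $\tau_i$, also add $t\Phi_z$ to the fit, spread equally over the $K$ copies. The extra penalty is $\zeta t^2N/K\le t^2$. With $t=\frac12\langle\Phi_z,\tau_i-g_i\rangle_n$, the expected loss falls by at least $\frac12\langle\Phi_z,\tau_i-g_i\rangle_n^2$.

The coefficients of the original targets satisfy $\zeta|\hat V|^2\le F_1\le1$. Since $\omega_s$ is optimal up to $\zeta^2$, taking the supremum over $z$ and $i$ gives
\begin{align}\label{eq:c}
\tfrac12c^2\le6\alpha\zeta+12\zeta^2G^2+\zeta^2 .
\end{align}
Next, the normal equations and \eqref{eq:dev} give
\[
\zeta|v_i|^2=\langle g_i,\tau_i-g_i\rangle_n=\langle r_{\tau_i},\tau_i-g_i\rangle_n-\|g_i-r_{\tau_i}\|_n^2+\langle g_i-r_{\tau_i},\xi_{\tau_i}\rangle_n\le bc+2b\zeta(G+b).
\]
Using $2bG\le\frac12G^2+2b^2$, we get $\zeta^2G^2\le2b\zeta c+8b^2\zeta^2$. Substituting into \eqref{eq:c} yields $c^2\lesssim\alpha\zeta+b\zeta c+b^2\zeta^2$, and hence
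\begin{align}\label{eq:step2}
c\lesssim b\zeta+\sqrt{\alpha\zeta}.
\end{align}

\medskip\noindent\emph{Step 3: the new error correlates weakly with the averaged error.}
Let $\bar\tau=y-\bar h_{s-1}$ and $\tau=y-h_s$. Their conditional means are $\bar e=T(h_\circ-\bar h_{s-1})$ and $e=T(h_\circ-h_s)$. By \eqref{eq:dev},
\[
\langle\bar e,e\rangle\le\langle\bar\tau,e\rangle_n+3b^2\zeta\le\langle\bar\tau-\hat T\bar\tau,e\rangle_n+\|\bar\tau\|_{\hat T}\|e\|_{\hat T}+3b^2\zeta .
\]
The first term on the right is at most $2bc$, because $\bar\tau=\tau_1-\tau_2$ and $\|e\|_\calB\le b$. By \eqref{eq:semi}--\eqref{eq:step1},
\[
\|e\|_{\hat T}\le\|\tau\|_{\hat T}+\|\xi_\tau\|_{\hat T}\le3b\sqrt\zeta,\qquad\|\bar\tau\|_{\hat T}\le\|\bar e\|_n+2b\sqrt\zeta\le\|\bar e\|+3b\sqrt\zeta .
\]
Thus $\langle\bar e,e\rangle\le\frac12\|\bar e\|^2+2bc+17b^2\zeta$. By \eqref{eq:step2}, there is $\mathcal E\lesssim B^4\zeta+B^2\sqrt{\alpha\zeta}$, the same in all rounds, such that
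\[
\langle\bar e,e\rangle\le\tfrac12\|\bar e\|^2+\mathcal E .
\]

\medskip\noindent\emph{Step 4: averaging.}
Let $\mathcal H_s=\|T(h_\circ-\bar h_s)\|^2$ and $t=2/(s+1)$. Since $\|e\|\le4B$,
\[
\mathcal H_s=\|(1-t)\bar e+te\|^2\le(1-t)\mathcal H_{s-1}+2t\mathcal E+16B^2t^2 .
\]
Hence $s(s+1)(\mathcal H_s-2\mathcal E)\le(s-1)s(\mathcal H_{s-1}-2\mathcal E)+64B^2$. Summing over $s$ gives $\mathcal H_S\le2\mathcal E+64B^2/(S+1)$, which is the stated bound.

\medskip\noindent\emph{The remaining claims.}
The products in the definition of $\epsilon_n$ are bounded by one and $2R$-Lipschitz in at most $2d$ periodic parameters. A $(Rn)^{-1}$-net of these parameters has log-cardinality $O(d\log(2dRn))$. Hoeffding's inequality and a union bound give the probability statement.

Finally, $\{\Psi_x\}$ is compact in $L^2(P_A)$, and so is the closure of $\{h:\|h\|_\calB\le3B\}$. This closure contains $h_\circ$ and $\bar h_S$. An injective continuous map on a compact set has a continuous inverse, which proves the last claim.
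\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:langevin}}
We use Theorem 1 of \citet{vempala}. Let $\mu\propto e^{-f}$ on $\R^D$ satisfy a log-Sobolev inequality with constant $c$, and let $\nabla f$ be $L$-Lipschitz. Then the law $\mu_t$ of the unadjusted Langevin chain, after $t$ steps of size $\gamma'\le c/(4L^2)$, satisfies
\[
\kl(\mu_t,\mu)\le e^{-c\gamma't}\,\kl(\mu_0,\mu)+8\gamma'DL^2/c .
\]
\begin{proof}
Suppose all earlier stages succeeded, so that $|\bar h_{s-1}|\le3B$ by Step 1 above. The current objective $F$ is periodic on $\R^D$, where $D=Nd$, and $0\le F\le H:=11B^2$. It is a sum of terms $\zeta\langle\tau,(K+\zeta)^{-1}\tau\rangle_n$, where $K\succeq0$ is quadratic in the features being trained. So its Hessian is bounded by some $L_F\ge1$ that is polynomial in $N,d,R,B$.

Let $\nu=\mathcal N(0,\Id)$ and $\mu\propto e^{-F/\sigma}\nu$, with $\sigma\le1$. Let $\eta^\ast\in[-\pi,\pi]^D$ minimize $F$. The measure $\mu$ minimizes $\mu'\mapsto\int F\,\mathrm d\mu'+\sigma\kl(\mu',\nu)$. Comparing with $\mu'=\mathcal N(\eta^\ast,(\sigma/L_F)\Id)$ gives
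\[
\int F\,\mathrm d\mu-\min F\le\frac{\sigma D}2\Big(11+\log\frac{L_F}\sigma\Big).
\]
An inverse-polynomial $\sigma$ makes this at most $\zeta^2\delta/(4S)$. By Markov's inequality, $\mu(F>\min F+\zeta^2)\le\delta/(4S)$.

By the bounded perturbation principle \citep{holley}, $\mu$ satisfies a log-Sobolev inequality with constant $c=e^{-H/\sigma}$. Also $\kl(\nu,\mu)\le H/\sigma$. Our iteration is the Langevin chain for $\mu$, with $\gamma'=\gamma\sigma$ and $L=1+L_F/\sigma$. By the cited bound and Pinsker's inequality, a suitable $\gamma$ brings its law within total variation $\delta/(4S)$ of $\mu$ after $e^{2H/\sigma}$ times polynomially many steps. A union bound over the $2S$ stages completes the proof.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:lower}}
\begin{proof}
Let $A=W$ be uniform on $\{0,1\}^d$, and take $\Psi_x(a)=\Phi_x(a)=\cos(x^\top a)$. Then $T=\Id$, and the neurons with $x\in\{0,\pi\}^d$ are the $2^d$ orthonormal parities. Let $Y\in\{\pm1\}$ have conditional mean $h_\circ(A)$, where $h_\circ$ lies in the absolutely convex hull of the parities.

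(i) Let $j=\lceil C_1\sqrt{n/d}\rceil$ for a large absolute constant $C_1$. By the Varshamov--Gilbert bound for constant-weight codes, there is a family of $j$-element sets of parities with pairwise symmetric differences at least $j/2$ and log-cardinality $\gtrsim j\log(2^d/j)\gtrsim jd$. To each set associate the sum of its elements divided by $2j$.

These functions have pairwise squared distances at least $1/(8j)$. The divergence of each sample law from the law with $h_\circ=0$ is at most $n\|h_\circ\|^2=n/(4j)\le jd/(4C_1^2)$. Fano's inequality gives a risk $\gtrsim1/j\gtrsim\sqrt{d/n}$.

(ii) Given the inputs, a linear estimator takes values in a space of dimension at most $n$ that does not depend on $h_\circ$. By Bessel's inequality, the average squared distance of the $2^d$ parities from this space is at least $1-n2^{-d}$.
\end{proof}

\end{document}
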